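\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[in]{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\KL}{D_{KL}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\bnu}{{\bar\nu}}
\newcommand{\bpi}{{\bar\pi}}

\begin{document}

\title{\textbf{Minimax sample complexity of entropy-regularized\\ neural natural actor-critic}}
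\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Natural actor-critic (NAC) methods are usually run with neural networks and an entropy bonus. For two-layer ReLU networks with inputs in $\bR^d$, Cayci, He and Srikant proved that $\tO(\epsilon^{-5})$ samples and actor width $\tO(\epsilon^{-4})$ give an $\epsilon$-optimal policy of the regularized problem, under a distribution mismatch condition. We show that, with a new inner loop, $\tO(\epsilon^{-2+1/d})$ samples, widths $\tO(\epsilon^{-1})$ and $O(\log(1/\epsilon))$ policy updates suffice. The guarantee is for the last iterate. It uses a weaker realizability assumption, and no mismatch or eigenvalue condition. If the mismatch ratio is bounded, all constants are polynomial, and the unregularized problem is solved with $\tO(\epsilon^{-4+2/d})$ samples. We prove that both sample complexity exponents are optimal among all algorithms, for every $d\ge2$. We also show that the original algorithm, with retuned step-sizes, needs only $\tO(\epsilon^{-2})$ samples.
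\end{abstract}

\tableofcontents

\section{Introduction}

Policy gradient methods solve a Markov decision process (MDP) by local search in a parametric class of policies. The natural policy gradient (NPG) \cite{kakade} preconditions this search by the Fisher matrix, and natural actor-critic (NAC) estimates the search direction with a learned value function. When the state space is large, the policy and the value function are neural networks, and an entropy bonus keeps the policy random.

Cayci, He and Srikant \cite{CHS} analyzed this combination for two-layer ReLU networks trained near their initialization. Their main result \cite[Theorem 2 and Corollary 1]{CHS} says that the best of $\tO(\epsilon^{-1})$ iterates is $\epsilon$-optimal for the regularized objective after $\tO(\epsilon^{-5})$ samples. It assumes that the iterates cover the states visited by the optimal policy, and that all soft Q-functions are combinations of finitely many fixed functions. Later work on neural actor-critic methods obtained smaller exponents under other assumptions, which we review below. To our knowledge, the number of samples that this model actually requires has remained open.

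In this paper, we determine its dependence on $\epsilon$ up to logarithmic factors. We keep the networks, the initialization, the policy class and the averaged policy update of \cite{CHS}. We change the way the update direction is estimated, and we replace the analysis.

\subsection{Main Contributions}

\begin{itemize}
\item \textit{Optimal sample complexity with narrower networks:} The last iterate of Algorithm \ref{alg:nac} is $\epsilon$-optimal for the regularized MDP after $\tO(\epsilon^{-2+1/d})$ samples, with widths $\tO(\epsilon^{-1})$ (Theorem \ref{thm:main} and Corollary \ref{cor:reg}). For the unregularized MDP with a bounded mismatch ratio, $\tO(\epsilon^{-4+2/d})$ samples suffice (Corollary \ref{cor:unreg}). No algorithm can improve either exponent (Theorem \ref{thm:lower}).

\item \textit{Convergence without a mismatch condition:} Entropy regularization gives the Lyapunov function a negative drift. We use part of this drift to make the bound quadratic in the estimation error, and part to pay for the shift in the state distribution. A mismatch condition then affects only the constants in the regularized problem.

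\item \textit{Uniform approximation of the whole function class:} One random initialization approximates all functions with bounded transportation mappings simultaneously (Proposition \ref{prop:approx}). The finite-dimensional structure in \cite[Assumption 3]{CHS} is therefore unnecessary.

\item \textit{A sharper bound for the original algorithm:} With suitable step-sizes, the first-order algorithm of \cite{CHS} needs $\tO(\epsilon^{-2})$ samples and widths $\tO(\epsilon^{-1})$, again with no mismatch condition (Theorem \ref{thm:orig}).
\end{itemize}

\subsection{Related Work}

\textit{Neural actor-critic methods:} Global convergence of neural NPG was first proved in \cite{wang}. For the unregularized objective, $\tO(\epsilon^{-4})$ bounds with shallow networks appear in \cite{alfano,gaur23}. The bounds $\tO(\epsilon^{-3})$ of \cite{gaur24} and $\tO(\epsilon^{-2})$ of \cite{ganesh} assume a non-degenerate Fisher matrix and hold up to approximation errors. Nonparametric rates are known for policy evaluation \cite{duan}, and such rates are combined with policy updates under coverage assumptions in \cite{zou,huang}.

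\textit{Role of regularization:} Linear convergence of regularized NPG is known for tabular and log-linear policies \cite{cen,lan,CHSlinear}, and in general spaces with exact expectations \cite{zorba}. Regularization is also known to improve statistical rates in finite MDPs and contextual bandits \cite{lan,tiapkin,zhao,labbi}. The quadratic dependence on the estimation error in our bound is an instance of that phenomenon. Our drift argument follows \cite{lan,xiao,alfano} in combining a three-point identity with approximate policy improvement. We add a change of measure that removes their coverage requirements.

\textit{Distributional shift:} Policy improvement depends on the accuracy of the critic under the \emph{next} policy. Conservative updates \cite{KL} obtain this accuracy by taking small steps. Sandhu and Parr \cite{sandhu} propose instead to collect data with an approximation of the next policy. We implement that principle by the no-regret argument of DAgger \cite{dagger}, so we need not assume that the data-collecting policies converge.

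\textit{Second-order updates and network analysis:} Our inner loop uses the online Newton step \cite{hazan}, whose kernel version is studied in \cite{calandriello}. Preconditioned temporal difference (TD) learning appears in \cite{choi}. The determinant bound in Lemma \ref{lem:dim} uses a projection argument as in \cite{vakili}. The function class comes from \cite{ji}, and the linearization estimates adapt those of \cite{CHS}. The proof of Proposition \ref{prop:approx} is modeled on the approximation of zonoids by random zonotopes \cite{BLM}.

\subsection{Notation}

Let $[n]=\{1,\dots,n\}$. We treat $y\in\bR^{m\times d}$, with rows $y_i$, as a vector with Euclidean norm $\|y\|$, and set
\[
\cB_{m,R}(v)=\{y\in\bR^{m\times d}:\max_i\|y_i-v_i\|\le R/\sqrt m\}.
\]
For a positive definite matrix $G$, $\|y\|_G^2=y^\top Gy$. For a distribution $\xi$, $\|\cdot\|_\xi$ is the $L^2(\xi)$ norm. We write $\cH$ for entropy and $\KL$ for Kullback--Leibler divergence. The letter $C$ denotes an absolute constant that may change between lines, and $\tO$ hides logarithmic factors.

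\section{Background and Problem Setting}

\subsection{Markov Decision Processes}

Let $(\cS,\cA,P,r,\gamma)$ be a discounted MDP with Borel state space, $2\le|\cA|<\infty$, rewards in $[0,r_{max}]$, $\gamma\in(0,1)$ and initial distribution $\mu$. As in \cite{CHS}, the pairs $x=(s,a)$ lie in the unit ball of $\bR^d$, where $d\ge2$.

\textbf{Value functions:} For a policy $\pi$ and $\lambda\ge0$, let
\[
V_\lambda^\pi(s)=\bE\Big[\sum_{k\ge0}\gamma^k\big(r(s_k,a_k)+\lambda\cH(\pi(\cdot|s_k))\big)\Big|s_0=s\Big],\qquad
Q_\lambda^\pi(x)=r(x)+\gamma\bE_{s'\sim P(\cdot|x)}V_\lambda^\pi(s').
\]
The objective is $V_\lambda^\pi(\mu)=\bE_{s\sim\mu}V_\lambda^\pi(s)$, and $\pi^*$ is an optimal policy for it. The unregularized value is $V_0^\pi$. The algorithms always use $\lambda>0$.

\textbf{Visitation distributions:} Let $d_\mu^\pi=(1-\gamma)\sum_k\gamma^k\bP(s_k\in\cdot)$, where $s_0\sim\mu$ and actions follow $\pi$. Let $P^\pi$ be the transition kernel on state-action pairs under $\pi$. The regularized performance difference lemma \cite{KL,CHSlinear} states that
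\begin{equation}\label{eq:pdl}
(1-\gamma)\big(V_\lambda^{\pi'}(\mu)-V_\lambda^\pi(\mu)\big)=\bE_{s\sim d_\mu^{\pi'}}\big[\langle Q_\lambda^\pi,\pi'-\pi\rangle+\lambda\cH(\pi')-\lambda\cH(\pi)\big].
\end{equation}
Here and below, inner products, entropies and divergences of policies are taken over actions at the state $s$.

\subsection{Natural Policy Gradient under Entropy Regularization}

With tabular softmax policies and a suitably normalized step-size $\eta\in(0,1/\lambda]$, an NPG step is $\pi^+\propto\pi^{1-\eta\lambda}\exp(\eta Q_\lambda^\pi)$ \cite{cen}. With function approximation, one regresses $Q_\lambda^\pi$ on the gradient of the logits and moves the parameter along the fitted coefficients. This is the Q-NPG form of the method \cite{agarwal}, which we use.

\section{Natural Actor-Critic with Neural Network Approximation}

We use the reset model that underlies the sampling oracle of \cite{CHS}. Sample complexity is the expected number of transitions observed.

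\begin{assumption}[Sampling]\label{ass:sample}
The learner can start an independent trajectory from $s_0\sim\mu$, choose its actions, observe its rewards and states, and stop it at any time.
\end{assumption}

\subsection{Actor Network and Policy Update}

For even $m$, the actor is
\[
f(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^mc_i\max\{0,\theta_i^\top x\},\qquad \pi_\theta(a|s)\propto\exp f((s,a);\theta).
\]
The initialization is symmetric. For $i\le m/2$, we draw independent uniform signs $c_i=-c_{i+m/2}$ and independent weights $\theta_i(0)=\theta_{i+m/2}(0)\sim\mathcal N(0,I_d)$. Thus $f(\cdot;\theta(0))=0$. The signs are not trained. The gradient features are
\[
\phi_\theta(x)=m^{-1/2}\big[c_i\,x\,\bI\{\theta_i^\top x\ge0\}\big]_{i\in[m]},\qquad \phi_0=\phi_{\theta(0)}.
\]
We have $\|\phi_\theta(x)\|\le1$, and $f(x;\cdot)$ is $1$-Lipschitz.

Fix $R>0$ and $\eta\in(0,1/\lambda]$. Write $\Theta=\cB_{m,R/\lambda}(\theta(0))$, $\pi_t=\pi_{\theta(t)}$ and $f_t=f(\cdot;\theta(t))$. The update of \cite{CHS} in a direction $u_t\in\cB_{m,R}(0)$ is
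\begin{equation}\label{eq:update}
\theta(t+1)=\theta_t^+(u_t),\qquad \theta_t^+(u)=\theta(t)+\eta u-\eta\lambda\big(\theta(t)-\theta(0)\big).
\end{equation}
The point $\theta_t^+(u)$ is a convex combination of $\theta(t)$ and $\theta(0)+u/\lambda$. By induction, for all $t$ and $u\in\cB_{m,R}(0)$,
\begin{equation}\label{eq:basic}
\theta_t^+(u)\in\Theta,\qquad \theta_t^+(u)-\theta(t)\in\cB_{m,2\eta R}(0),\qquad |f_t|\le\frac R\lambda,\qquad \Big|\log\frac{\pi_{t+1}}{\pi_t}\Big|\le4\eta R.
\end{equation}

\subsection{Critic Network and Temporal Difference Learning}

The critic $\widehat Q(x;W)$ is an independently initialized network of the same form. It has even width $m'$, gradient features $\phi'_W$, and weights in $\cB_{m',R}(W(0))$, so $|\widehat Q|\le R$. At iteration $t$, an inner loop produces critic weights $W^n$ and candidate directions $u^n$ for $n\in[N]$.

\textbf{Look-ahead sampling:} Let $\pi_n^+=\pi_{\theta_t^+(u^n)}$ be the policy that the current candidate would produce. Draw $H_1,H_2$ independently with $\bP(H_i=k)=(1-\gamma)\gamma^k$, $k\ge0$. Follow $\pi_n^+$ from $\mu$ for $H_1$ steps, and select a uniform action in the state reached. From this pair, run $P^{\pi_t}$ for $H_2$ steps to obtain $x_n$. Then observe $r(x_n)$ and $s_n'\sim P(\cdot|x_n)$. This costs at most $2/(1-\gamma)$ transitions on average. Given the past, the law $\xi_n$ of $x_n$ satisfies
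\begin{equation}\label{eq:xi}
\xi_n=(1-\gamma)\,d_\mu^{\pi_n^+}\otimes\mathrm{Unif}(\cA)+\gamma\,\xi_nP^{\pi_t}.
\end{equation}

\textbf{Newton steps:} Given a closed convex set $\mathcal C$, a gain $\alpha$, a feature $z_n$ and a residual $\delta_n$, the iterate $y^n$ is updated by
\begin{equation}\label{eq:ons}
G_n=\rho I+\sum_{j\le n}z_jz_j^\top,\qquad y^{n+1}=\arg\min_{y\in\mathcal C}\big\|y-y^n-\alpha\delta_nG_n^{-1}z_n\big\|_{G_n},\qquad \rho=N^{\frac{d-1}{2d-1}}.
\end{equation}
The actor and the critic keep separate matrices $G_n$, which restart at each $t$.

\begin{algorithm}[ht]
\caption{Entropy-regularized neural NAC with look-ahead sampling}\label{alg:nac}
\begin{algorithmic}[1]
\State Initialize both networks symmetrically.
\For{$t=0,\dots,T-1$}
\State $u^1=0$, $W^1=W(0)$.
\For{$n=1,\dots,N$}
\State Obtain $(x_n,r(x_n),s_n')$ by look-ahead sampling.
\State $\delta_n^C=r(x_n)+\gamma\sum_a\pi_t(a|s_n')\big[\widehat Q((s_n',a);W^n)-\lambda\log\pi_t(a|s_n')\big]-\widehat Q(x_n;W^n)$.
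\State $\delta_n^A=\widehat Q(x_n;W^n)-\phi_{\theta(t)}(x_n)^\top u^n$.
\State Critic: get $W^{n+1}$ from \eqref{eq:ons} with $\mathcal C=\cB_{m',R}(W(0))$, $\alpha=\frac4{1-\gamma}$, $z_n=\phi'_{W^n}(x_n)$, $\delta_n=\delta_n^C$.
\State Actor: get $u^{n+1}$ from \eqref{eq:ons} with $\mathcal C=\cB_{m,R}(0)$, $\alpha=1$, $z_n=\phi_{\theta(t)}(x_n)$, $\delta_n=\delta_n^A$.
\EndFor
\State Draw $n^*$ uniformly from $[N]$. Set $u_t=u^{n^*}$ and $\theta(t+1)=\theta_t^+(u_t)$.
\EndFor
\State \Return $\pi_T$.
\end{algorithmic}
\end{algorithm}

\section{Main Results: Sample Complexity and Overparameterization Bounds}

We compare the iterates with an arbitrary fixed policy $\bpi$. The main case is $\bpi=\pi^*$.

\subsection{Regularization and Change of Measure}

The usual potential function for NPG is $\Psi(\pi)=\bE_{s\sim d_\mu^\bpi}\KL(\bpi\|\pi)$. It also controls the difference between state distributions.

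\begin{proposition}[Change of measure]\label{prop:com}
For every policy $\pi$ and measurable $h:\cS\to[0,h_{max}]$,
\[
\bE_{d_\mu^\bpi}h\le\frac\lambda4\Psi(\pi)+\exp\Big(\frac{4h_{max}}{\lambda(1-\gamma)}\Big)\bE_{d_\mu^\pi}h.
\]
\end{proposition}

\subsection{Transportation Mappings and Uniform Approximation}

Following \cite{ji,CHS}, let
\[
\cF_\bnu=\Big\{x\mapsto\bE_{w\sim\mathcal N(0,I_d)}\big[v(w)^\top x\,\bI\{w^\top x\ge0\}\big]:\ \sup_w\|v(w)\|\le\bnu\Big\}.
\]
Functions in this class are bounded by $\bnu$ on the unit ball.

\begin{assumption}[Realizability]\label{ass:real}
There is $\bnu\le R$ such that, for every $\theta\in\Theta$, $Q_\lambda^{\pi_\theta}$ agrees on $\cS\times\cA$ with a function in $\cF_\bnu$.
\end{assumption}

This is weaker than \cite[Assumption 3]{CHS}, which also places all the maps $v$ in the absolute convex hull of $K$ fixed maps. Fix $\delta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$. Set
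\[
\kappa_m=C_0\sqrt{\frac{d\log m+\log(1/\delta)}m},\qquad
\zeta=\frac R{\lambda\sqrt m}+\kappa_m,\qquad
\zeta'=\frac R{\sqrt{m'}}+\kappa_{m'}.
\]

\begin{proposition}[Uniform approximation]\label{prop:approx}
With probability at least $1-\delta/2$ over the initialization,
\[
\sup_{g\in\cF_\bnu}\ \min_{u\in\cB_{m,\bnu}(0)}\ \sup_{\|x\|\le1}|\phi_0(x)^\top u-g(x)|\le\bnu\kappa_m.
\]
\end{proposition}

Let $A$ be the event that both networks satisfy this bound and the inequalities \eqref{eq:vc} below, each with its own width. It depends only on the initializations, and $\bP(A)\ge1-2\delta$. In statements about the algorithm, the initialization is any fixed element of $A$, and $\bE$ averages over the remaining randomness.

\subsection{Convergence of the Critic}

Let $B=r_{max}+\lambda\log|\cA|+2R$ and $\varepsilon_N=N^{-d/(2d-1)}\log(eN)$.

\begin{theorem}[Critic error]\label{thm:critic}
Under Assumptions \ref{ass:sample} and \ref{ass:real}, every iteration of Algorithm \ref{alg:nac} satisfies
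\[
\frac1N\sum_{n=1}^N\bE\big\|\widehat Q(\cdot;W^n)-Q_\lambda^{\pi_t}\big\|_{\xi_n}^2\le\frac{CB^2}{(1-\gamma)^2}\big(\varepsilon_N+\zeta'^2\big).
\]
\end{theorem}

\subsection{Global Optimality and Convergence of Neural NAC}

\subsubsection{Performance Bounds with and without Distribution Mismatch Conditions}

\begin{theorem}[Performance bounds]\label{thm:main}
Let Assumptions \ref{ass:sample} and \ref{ass:real} hold. Choose $(M,\beta)$ in any of the following ways.
\begin{itemize}
\item[(i)] With no further condition, $M=\exp\big(\frac{88R}{\lambda(1-\gamma)}\big)$ and $\beta=0$.
\item[(ii)] If $d_\mu^\bpi\ll d_\mu^{\pi_t}$ and $\bE_{d_\mu^{\pi_t}}[(d_\mu^\bpi/d_\mu^{\pi_t})^2]\le C_2^2$ for all $t$ almost surely, any $M\ge1$ and $\beta=6RC_2^2/M$.
\item[(iii)] If $d_\mu^\bpi\le C_\infty d_\mu^{\pi_t}$ for all $t$ almost surely, $M=C_\infty$ and $\beta=0$.
\end{itemize}
Let $\tau=\max\{3M,4/(\eta\lambda)\}$. Then Algorithm \ref{alg:nac} satisfies
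\begin{equation}\label{eq:main}
(1-\gamma)\,\bE\big[V_\lambda^\bpi(\mu)-V_\lambda^{\pi_T}(\mu)\big]\le e^{-T/\tau}\Big(r_{max}+\frac{\log|\cA|}\eta\Big)+2\tau\min\Big\{\frac\cE\lambda,\,2\sqrt\cE\Big\}+\beta,
\end{equation}
where
\begin{equation}\label{eq:E}
\cE=\frac{C|\cA|B^2}{(1-\gamma)^3}\big(\varepsilon_N+\zeta^2+\zeta'^2\big).
\end{equation}
\end{theorem}

Condition (ii) is the weak mismatch condition of \cite{CHS}. Since $d_\mu^{\pi_t}\ge(1-\gamma)\mu$, condition (iii) holds with $C_\infty=\|d_\mu^\bpi/\mu\|_\infty/(1-\gamma)$ whenever this number is finite.

\begin{corollary}[Regularized MDP]\label{cor:reg}
Take $\eta=1/\lambda$, take $M$ from case (i) or (iii), and let $X=\frac{M|\cA|B^2}{(1-\gamma)^4\lambda\epsilon}$. Then $\bE[V_\lambda^\bpi(\mu)-V_\lambda^{\pi_T}(\mu)]\le\epsilon$ with
\begin{itemize}
\item iteration complexity $T=O\big(M\log(2+\frac B{(1-\gamma)\epsilon})\big)$,
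\item actor width $m=\tO\big((R^2/\lambda^2+d)X\big)$,
\item critic width $m'=\tO\big((R^2+d)X\big)$,
\item inner loop length $N=\tO(X^{2-1/d})$.
\end{itemize}
The sample complexity is at most $2TN/(1-\gamma)=\tO(\epsilon^{-2+1/d})$.
\end{corollary}

\begin{corollary}[Unregularized MDP]\label{cor:unreg}
Let $\bpi$ be optimal for $V_0^\pi(\mu)$, and take $\lambda=\frac{(1-\gamma)\epsilon}{2\log|\cA|}$ and $\eta=1/\lambda$. Suppose that the assumptions of Theorem \ref{thm:main}(iii) hold with $R$ and $C_\infty$ independent of $\epsilon$. Then $\bE[V_0^\bpi(\mu)-V_0^{\pi_T}(\mu)]\le\epsilon$ with $m=\tO(\epsilon^{-4})$, $m'=\tO(\epsilon^{-2})$ and $\tO(\epsilon^{-4+2/d})$ samples.
\end{corollary}

\begin{remark}[Size of the constants]
The bound of \cite{CHS} contains the inverse of the smallest action probability, which is controlled there by a quantity exponential in $R/\lambda$. Case (i) removes the mismatch condition, but its constant is exponential in $R/(\lambda(1-\gamma))$. Cases (ii) and (iii) contain no exponential factor. In case (ii), taking $M$ of order $1/\epsilon$ gives $\tO(\epsilon^{-5+2/d})$ samples with polynomial constants, as an alternative to case (i).
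\end{remark}

\subsubsection{Performance Bounds for the Original Algorithm}

A Newton step costs time polynomial in the width, so a first-order guarantee is also useful. Algorithm 2 of \cite{CHS} computes $u_t$ in \eqref{eq:update} from independent samples of $\xi=d_\mu^{\pi_t}\otimes\pi_t$ in two stages.
\begin{enumerate}
\item A freshly initialized critic takes $N$ semi-gradient steps, with Euclidean projection onto $\cB_{m',R}(W(0))$. The residual is $r(x)-\lambda\log\pi_t(a|s)+\gamma\widehat Q(x';W)-\widehat Q(x;W)$, where $x'\sim P^{\pi_t}(\cdot|x)$. The target is $q_\lambda^{\pi_t}=Q_\lambda^{\pi_t}-\lambda\log\pi_t$. If $\bar q$ is the network at the averaged weights, set $\bar Q=\bar q+\lambda\log\pi_t$.\footnote{The June 2022 version of \cite{CHS} prints a minus sign here. The plus sign is the one consistent with its definition of $q_\lambda^\pi$.}
\item Let $\Pi g=g-\langle g,\pi_t\rangle$. The direction $u_t$ is the average of $N$ iterates of projected stochastic gradient descent on $\frac12\|\Pi(\phi_{\theta(t)}^\top u-\bar Q)\|_\xi^2$ over $\cB_{m,R}(0)$.
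\end{enumerate}

\begin{theorem}[First-order NAC]\label{thm:orig}
Let Assumptions \ref{ass:sample} and \ref{ass:real} hold, and let $q_\lambda^{\pi_t}\in\cF_\bnu$ for all $t$, as in \cite[Assumption 2]{CHS}. Treat $\lambda,\gamma,R,r_{max},|\cA|,d$ as constants, and let $\epsilon\in(0,1/2)$. Use the step-size $N^{-1/2}$ in both stages. There are choices
\[
\eta\asymp1/\log(1/\epsilon),\qquad T=O(\log^2(1/\epsilon)),\qquad N=\tO(\epsilon^{-2}),\qquad m,m'=\tO(\epsilon^{-1})
\]
for which $\bE[V_\lambda^{\pi^*}(\mu)-V_\lambda^{\pi_T}(\mu)]\le\epsilon$, with probability at least $1-2\delta$ over the initializations.
\end{theorem}

\subsection{A Matching Lower Bound}

The lower bound allows the learner to know $r$ and $\mu$, and to query $P(\cdot|s,a)$ at any adaptively chosen pair.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $d\ge2$ and $\gamma\in(0,1)$ there are $\bnu,c>0$ with the following property. Let $n\ge2$ and $\lambda\in[0,1]$. Consider an algorithm that, on every MDP, makes at most $n$ queries in expectation and returns a policy $\hat\pi$. Then there is an MDP with $|\cA|=2$ and $r_{max}=1$ such that
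\begin{itemize}
\item $Q_{\lambda'}^\pi\in\cF_\bnu$ and $d_\mu^\pi\le4\mu$ for all policies $\pi$ and all $\lambda'\in[0,1]$;
\item with $\underline\varepsilon_n=n^{-d/(2d-1)}/\log(en)$ and the convention $1/0=\infty$,
\[
\bE\big[\max_\pi V_\lambda^\pi(\mu)-V_\lambda^{\hat\pi}(\mu)\big]\ge c\min\big\{\underline\varepsilon_n/\lambda,\ \sqrt{\underline\varepsilon_n}\big\}.
\]
\end{itemize}
\end{theorem}

Up to logarithms, this matches Theorem \ref{thm:main}(iii) with $\eta=1/\lambda$ and wide enough networks, jointly in the sample size and $\lambda$. In particular, the sample complexity exponents in Corollaries \ref{cor:reg} and \ref{cor:unreg} are optimal. The proof is in Appendix \ref{app:lower}.

\subsection{Comparison With Prior Works}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
Result&Objective&Samples&Widths (actor, critic)&Condition\\\hline
\cite{CHS}&Regularized&$\epsilon^{-5}$&$\epsilon^{-4}$, $\epsilon^{-2}$&(ii)\\
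Theorem \ref{thm:orig}&Regularized&$\epsilon^{-2}$&$\epsilon^{-1}$, $\epsilon^{-1}$&None\\
Corollary \ref{cor:reg}&Regularized&$\epsilon^{-2+1/d}$ (optimal)&$\epsilon^{-1}$, $\epsilon^{-1}$&None\\\hline
\cite{CHS}&Unregularized&$\epsilon^{-6}$&$\epsilon^{-8}$, $\epsilon^{-2}$&State-action form of (ii)\\
\cite{alfano}&Unregularized&$\epsilon^{-4}$&Different model&(iii) and concentrability\\
Corollary \ref{cor:unreg}&Unregularized&$\epsilon^{-4+2/d}$ (optimal)&$\epsilon^{-4}$, $\epsilon^{-2}$&(iii)\\\hline
\end{tabular}
\caption{Bounds without eigenvalue assumptions, up to logarithms. The last column lists the distribution mismatch conditions.}\label{tab}
\end{table}

Table \ref{tab} lists the closest results. Two further comparisons need comment.
\begin{itemize}
\item The analysis in \cite{alfano} assumes that the regression distribution covers the next policy. Look-ahead sampling provides this coverage by construction.
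\item The unregularized exponent $2$ in \cite{ganesh}, and the exponent $3$ in \cite{gaur24} when $d>2$, are smaller than that of Corollary \ref{cor:unreg}. Their constants depend on a lower bound for the eigenvalues of the Fisher matrix. For the present actor, that matrix has trace at most one, so its least eigenvalue is at most $1/(md)$. Theorem \ref{thm:lower} shows that these rates cannot hold uniformly under Assumption \ref{ass:real}.
\end{itemize}

\section{Finite-Time Analysis of Neural NAC}

\subsection{Analysis of the Networks at Initialization}

With probability at least $1-\delta/2$, for all unit vectors $x,y$ and all $b\ge0$,
\begin{equation}\label{eq:vc}
\begin{aligned}
\tfrac1m\big|\{i:|\theta_i(0)^\top x|\le b\}\big|&\le b+\kappa_m,\\
\tfrac1m\big|\{i:\bI\{\theta_i(0)^\top x\ge0\}\ne\bI\{\theta_i(0)^\top y\ge0\}\}\big|&\le\tfrac12\|x-y\|+\kappa_m.
\end{aligned}
\end{equation}
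Indeed, the two sets of weights have Gaussian measure at most $b$ and $\angle(x,y)/\pi\le\|x-y\|/2$, respectively. Each is a Boolean combination of two half-spaces, so both families have VC dimension $O(d)$. The Vapnik--Chervonenkis inequality for the $m/2$ independent weights gives \eqref{eq:vc}.

We state the next two lemmas for the actor. They hold for the critic with $\cB_{m',R}(W(0))$ and $\zeta'$ in place of $\Theta$ and $\zeta$, by the same proofs.

\begin{lemma}[Linearization]\label{lem:lin}
Assume \eqref{eq:vc}. Let $\|x\|\le1$, $\theta\in\Theta$, $R'>0$ and $u\in\cB_{m,R'}(0)$. Then
\[
\|\phi_\theta(x)-\phi_0(x)\|^2\le\zeta,\qquad |(\phi_\theta(x)-\phi_0(x))^\top u|\le R'\zeta.
\]
If also $\theta+u\in\Theta$, then $|f(x;\theta+u)-f(x;\theta)-\phi_0(x)^\top u|\le R'\zeta$.
\end{lemma}

\begin{proof}
We may assume $x\ne0$. If $|\theta_i(0)^\top x|>R\|x\|/(\lambda\sqrt m)$, the sign of $\theta_i^\top x$ is constant on $\Theta$, and neuron $i$ contributes zero to all three expressions. By \eqref{eq:vc}, at most $m\zeta$ neurons remain. Each contributes at most $1/m$ to the first expression and $R'/m$ to the others. For the last expression, we use that the difference quotients of the ReLU lie in $[0,1]$.
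\end{proof}

\begin{lemma}[Effective dimension]\label{lem:dim}
Assume \eqref{eq:vc}. Let $z_n=\phi_{\theta^n}(x_n)$ for arbitrary $\theta^n\in\Theta$ and $\|x_n\|\le1$. Then the matrices in \eqref{eq:ons} satisfy
\[
\frac1N\sum_{n=1}^Nz_n^\top G_n^{-1}z_n\le C(\varepsilon_N+\zeta^2).
\]
\end{lemma}

\begin{proof}
We have $z_n^\top G_n^{-1}z_n=1-\det G_{n-1}/\det G_n\le\log(\det G_n/\det G_{n-1})$. Hence the sum is at most $\log\det(G_N/\rho)$.

Let $h=16N^{-1/(2d-1)}$. The unit sphere has an $h$-net with at most $\rho$ points. If $h\ge2$, one point suffices. Otherwise, take a maximal $h$-separated set. The balls of radius $h/2$ around its points are disjoint and lie in the shell with radii $1\pm h/2$. Comparing volumes bounds its size by $2d(1+2/h)^{d-1}\le(16/h)^{d-1}=\rho$.

Let $E$ be the span of the vectors $\phi_0(y)$ for $y$ in the net. For a unit vector $x$ and its nearest net point $y$, \eqref{eq:vc} and $\|x-y\|\le\min\{h,2\}$ give
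\[
\|\phi_0(x)-\phi_0(y)\|^2\le\|x-y\|^2+\tfrac12\|x-y\|+\kappa_m\le\tfrac52h+\zeta.
\]
By positive homogeneity of $\phi_0$ and Lemma \ref{lem:lin}, $\mathrm{dist}(z_n,E)^2\le5h+4\zeta$ for all $n$. Apply Hadamard's inequality in an orthonormal basis adapted to $E\oplus E^\perp$, and use $\log(1+a)\le a$ on $E^\perp$. This gives
\[
\frac1N\log\det(G_N/\rho)\le\frac\rho N\log(1+N)+\frac{5h+4\zeta}\rho.
\]
Finally, $\rho/N=h/(16\rho)=N^{-d/(2d-1)}$ and $4\zeta/\rho\le2\zeta^2+2\rho^{-2}$. Since $d\ge2$, we have $\rho^{-2}\le\varepsilon_N$.
\end{proof}

\subsection{Impact of Entropy Regularization}

\begin{proof}[Proof of Proposition \ref{prop:com}]
Let $\bar p_k$ and $p_k$ be the laws of $s_k$ under $\bpi$ and $\pi$. The chain rule and data processing give $\KL(\bar p_k\|p_k)\le\sum_{j<k}\bE_{\bar p_j}\KL(\bpi\|\pi)$. By joint convexity,
\[
\KL(d_\mu^\bpi\|d_\mu^\pi)\le(1-\gamma)\sum_k\gamma^k\sum_{j<k}\bE_{\bar p_j}\KL(\bpi\|\pi)=\frac\gamma{1-\gamma}\Psi(\pi).
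\]
Let $b=\lambda(1-\gamma)/4$. The Donsker--Varadhan inequality gives
\[
\bE_{d_\mu^\bpi}h\le b\,\KL(d_\mu^\bpi\|d_\mu^\pi)+b\log\bE_{d_\mu^\pi}e^{h/b}\le\frac\lambda4\Psi(\pi)+b\,\bE_{d_\mu^\pi}[e^{h/b}-1].
\]
The claim follows from $e^y-1\le ye^y$.
\end{proof}

\subsection{Lyapunov Drift Analysis}

We first write the neural update as an exact tabular step with a perturbed Q-function. For $u\in\cB_{m,R}(0)$, define
\[
\widetilde Q_{t,u}=\lambda f_t+\frac{f(\cdot;\theta_t^+(u))-f_t}\eta,\qquad e_{t,u}=\widetilde Q_{t,u}-Q_\lambda^{\pi_t},\qquad e_t=e_{t,u_t}.
\]
Then $\pi_{t+1}\propto\pi_t^{1-\eta\lambda}\exp(\eta\widetilde Q_{t,u_t})$. By \eqref{eq:basic}, $|\widetilde Q_{t,u}|\le3R$, so $|e_{t,u}|\le4R$. An error that depends only on the state does not affect the policy, so we set
\[
|e|_s=\min_{b\in\bR}\max_a|e(s,a)-b|,\qquad \cE_t=\bE_{s\sim d_\mu^{\pi_{t+1}}}|e_t|_s^2.
\]
Write $\Delta_t=(1-\gamma)(V_\lambda^\bpi(\mu)-V_\lambda^{\pi_t}(\mu))$ and $\Psi_t=\Psi(\pi_t)$.

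\begin{lemma}[Lyapunov drift]\label{lem:drift}
Let Assumption \ref{ass:real} hold, and let the directions $u_t\in\cB_{m,R}(0)$ in \eqref{eq:update} be arbitrary. With $M,\beta,\tau$ as in Theorem \ref{thm:main}, the quantity $\Lambda_t=\Delta_t+\frac1\tau(\frac1\eta-\frac{3\lambda}4)\Psi_t$ satisfies
\[
\Lambda_{t+1}\le\Big(1-\frac1\tau\Big)\Lambda_t+\frac53\min\Big\{\frac{\cE_t}\lambda,2\sqrt{\cE_t}\Big\}+\frac\beta\tau.
\]
Consequently, \eqref{eq:main} holds for any number $\cE\ge\max_{t<T}\bE\cE_t$.
\end{lemma}

\begin{proof}
Fix a state $s$. Let
\[
g(s)=\tfrac1\eta\KL(\pi_t\|\pi_{t+1}),\qquad \omega(s)=\min\{|e_t|_s^2/\lambda,\ 2|e_t|_s\}.
\]
Then $0\le g\le4R$ by \eqref{eq:basic}, and $0\le\omega\le8R$. For distributions $p,q$ on $\cA$, Pinsker's and Young's inequalities give
\begin{equation}\label{eq:pinsker}
|\langle e_t,p-q\rangle|\le|e_t|_s\min\big\{2,\sqrt{2\KL(p\|q)}\big\}\le\tfrac\lambda2\KL(p\|q)+\omega.
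\end{equation}
In particular, $|\langle e_t,\pi_{t+1}-\pi_t\rangle|\le g/2+\omega$, because $\lambda\le1/\eta$.

Up to a constant at $s$, we have $Q_\lambda^{\pi_t}-\lambda\log\pi_t=\eta^{-1}\log(\pi_{t+1}/\pi_t)-e_t$. Also, $\cH(p)-\cH(\pi_t)=-\KL(p\|\pi_t)-\langle\log\pi_t,p-\pi_t\rangle$. Therefore
\begin{multline}\label{eq:three}
\langle Q_\lambda^{\pi_t},p-\pi_t\rangle+\lambda\cH(p)-\lambda\cH(\pi_t)\\
=\Big(\frac1\eta-\lambda\Big)\KL(p\|\pi_t)-\frac1\eta\KL(p\|\pi_{t+1})+g-\langle e_t,p-\pi_t\rangle.
\end{multline}
Put $h=\frac32g+2\omega$, which takes values in $[0,22R]$, and write $d_+=d_\mu^{\pi_{t+1}}$.

\textbf{1. Policy improvement.} Take $p=\pi_{t+1}$ in \eqref{eq:three} and use \eqref{eq:pdl}. This gives $\Delta_t-\Delta_{t+1}\ge\bE_{d_+}[g/2-\omega]$. Since $h=3(g/2-\omega)+5\omega$,
\begin{equation}\label{eq:improve}
\bE_{d_+}h\le3(\Delta_t-\Delta_{t+1})+5\bE_{d_+}\omega.
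\end{equation}

\textbf{2. Comparison with $\bpi$.} Take $p=\bpi$ in \eqref{eq:three}. Split $\bpi-\pi_t=(\bpi-\pi_{t+1})+(\pi_{t+1}-\pi_t)$, and apply \eqref{eq:pinsker} to each part. By \eqref{eq:pdl},
\begin{equation}\label{eq:compare}
\Delta_t\le\Big(\frac1\eta-\lambda\Big)\Psi_t-\Big(\frac1\eta-\frac\lambda2\Big)\Psi_{t+1}+\bE_{d_\mu^\bpi}h.
\end{equation}

\textbf{3. Change of measure.} In all three cases,
\begin{equation}\label{eq:transfer}
\bE_{d_\mu^\bpi}h\le\frac\lambda4\Psi_{t+1}+M\,\bE_{d_+}h+\beta.
\end{equation}
Case (i) is Proposition \ref{prop:com}, and case (iii) is immediate. In case (ii), Cauchy--Schwarz bounds the left side by $C_2(22R\,\bE_{d_+}h)^{1/2}\le M\bE_{d_+}h+22RC_2^2/(4M)$. Since $h\ge0$, we may replace $M$ by $\tau/3$ in \eqref{eq:transfer}, keeping $\beta$ unchanged.

Combining \eqref{eq:improve}--\eqref{eq:transfer} and dividing by $\tau$ gives
\[
\Lambda_{t+1}\le\Big(1-\frac1\tau\Big)\Delta_t+\frac1\tau\Big(\frac1\eta-\lambda\Big)\Psi_t+\frac53\bE_{d_+}\omega+\frac\beta\tau.
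\]
The condition $\tau\ge4/(\eta\lambda)$ implies $\frac1\eta-\lambda\le(1-\frac1\tau)(\frac1\eta-\frac{3\lambda}4)$. Also, $\bE_{d_+}\omega\le\min\{\cE_t/\lambda,2\sqrt{\cE_t}\}$. This proves the recursion, whatever the sign of $\Delta_t$.

The policy $\pi_0$ is uniform and thus has maximal entropy. Hence $\Delta_0\le r_{max}$ and $\Psi_0\le\log|\cA|$. Taking expectations, using Jensen's inequality and iterating gives \eqref{eq:main}, since $\Delta_T\le\Lambda_T$.
\end{proof}

\subsection{Analysis of the Function Approximation Error}

The target $Q_\lambda^{\pi_t}$ depends on the initialization, so a bound for one fixed target is not enough. This difficulty was identified in \cite{CHS}. We resolve it by passing to the dual problem, where the target can be eliminated.

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Let $k=m/2$ and $w_i=\theta_i(0)$. Let $\alpha$ range over finitely supported signed measures on the unit ball with total variation at most one. Put $z_\alpha(w)=\int x\,\bI\{w^\top x\ge0\}\,\alpha(dx)$, so that $\|z_\alpha(w)\|\le1$. For $g\in\cF_\bnu$,
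\[
\int g\,d\alpha\le\bnu\,\bE_w\|z_\alpha(w)\|,\qquad
\max_{u\in\cB_{m,\bnu}(0)}\int\phi_0^\top u\,d\alpha=\frac\bnu k\sum_{i=1}^k\|z_\alpha(w_i)\|.
\]
The function $\int(g-\phi_0^\top u)\,d\alpha$ is affine and continuous in each of $u$ and $\alpha$. Both domains are convex, and that of $u$ is compact. By Sion's minimax theorem,
\[
\min_u\sup_x|g(x)-\phi_0(x)^\top u|\le\bnu Z,\qquad Z=\sup_\alpha\Big[\bE_w\|z_\alpha(w)\|-\frac1k\sum_{i=1}^k\|z_\alpha(w_i)\|\Big].
\]
The variable $Z$ does not depend on $g$.

Let $\sigma_i$ be independent uniform signs, and let $\boldsymbol\sigma_i$ be independent and uniform on $\{\pm1\}^d$. Maurer's contraction inequality \cite{maurer} states that, for a $1$-Lipschitz $F:\bR^d\to\bR$ and a bounded family of vectors $y_i(\alpha)$,
\[
\bE\sup_\alpha\sum_i\sigma_iF(y_i(\alpha))\le\sqrt2\,\bE\sup_\alpha\sum_i\boldsymbol\sigma_i^\top y_i(\alpha).
\]
Symmetrization followed by this inequality with $F=\|\cdot\|$ yields
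\[
\bE Z\le\frac{2\sqrt2}k\bE\sup_\alpha\sum_i\boldsymbol\sigma_i^\top z_\alpha(w_i)\le\frac{2\sqrt2}k\bE\max_I\Big\|\sum_{i\in I}\boldsymbol\sigma_i\Big\|.
\]
Here $I$ ranges over the sets $\{i\le k:w_i^\top x\ge0\}$, and the last step uses linearity in $\alpha$. By Sauer's lemma, there are at most $(k+1)^d$ such sets. The norm is at most twice the largest inner product with a $\frac12$-net of the sphere, which can be chosen with at most $5^d$ points. Given the weights, each such inner product is sub-Gaussian with variance proxy $k$. Hence $\bE Z\le8\sqrt{d\log(5k+5)/k}$.

Changing one $w_i$ changes $Z$ by at most $1/k$. By McDiarmid's inequality, $Z\le\bE Z+\sqrt{\log(2/\delta)/(2k)}\le\kappa_m$ with probability at least $1-\delta/2$.
\end{proof}

Fix an iteration $t$ and condition on the history before it. On $A$, we can choose $u^*\in\cB_{m,R}(0)$ and $W^*\in\cB_{m',R}(W(0))$ such that, on $\cS\times\cA$,
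\[
|\phi_0^\top u^*-Q_\lambda^{\pi_t}|\le R\zeta,\qquad |(\phi'_{W(0)})^\top(W^*-W(0))-Q_\lambda^{\pi_t}|\le R\zeta'.
\]
Lemma \ref{lem:lin} and \eqref{eq:basic} show that $\lambda f_t$ is within $R\zeta$ of $\lambda\phi_0^\top(\theta(t)-\theta(0))$. They also show that the difference quotient in $\widetilde Q_{t,u}$ is within $2R\zeta$ of $\phi_0^\top(u-\lambda(\theta(t)-\theta(0)))$. Thus $|\widetilde Q_{t,u}-\phi_0^\top u|\le3R\zeta$. Applying Lemma \ref{lem:lin} again, we obtain, for all feasible $u$ and $W$,
\begin{align}
|\phi_{\theta(t)}^\top u^*-Q_\lambda^{\pi_t}|\le2R\zeta,\qquad |e_{t,u}-\phi_{\theta(t)}^\top(u-u^*)|&\le6R\zeta,\label{eq:actorlin}\\
|\widehat Q(\cdot;W)-Q_\lambda^{\pi_t}-(\phi'_W)^\top(W-W^*)|&\le4R\zeta'.\label{eq:criticlin}
\end{align}

\subsection{Analysis of the Statistical Error}

The following inequality holds for every sequence of samples. It therefore allows the sampling distribution to depend on the current iterate.

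\begin{lemma}[Newton steps, cf.\ \cite{hazan}]\label{lem:ons}
In \eqref{eq:ons}, let $|\delta_n|\le B$, $y^*\in\mathcal C$ and $\|y^1-y^*\|\le R$. With $\ell_n=z_n^\top(y^n-y^*)$,
\[
\frac1N\sum_{n=1}^N(-2\alpha\delta_n\ell_n-\ell_n^2)\le R^2\varepsilon_N+\frac{\alpha^2B^2}N\sum_{n=1}^Nz_n^\top G_n^{-1}z_n.
\]
\end{lemma}

\begin{proof}
The projection is non-expansive in $\|\cdot\|_{G_n}$, so
\[
\|y^{n+1}-y^*\|_{G_n}^2\le\|y^n-y^*\|_{G_{n-1}}^2+\ell_n^2+2\alpha\delta_n\ell_n+\alpha^2\delta_n^2z_n^\top G_n^{-1}z_n.
\]
Sum over $n$, and use $G_0=\rho I$ and $\rho/N\le\varepsilon_N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critic}]
Let $D_n=\widehat Q(\cdot;W^n)-Q_\lambda^{\pi_t}$, $\ell_n=\phi'_{W^n}(x_n)^\top(W^n-W^*)$ and $b=4R\zeta'$. Let $\bE_n$ denote expectation given everything before the $n$th sample. By the Bellman equation,
\[
\bE_n[\delta_n^C\mid x_n]=(\gamma P^{\pi_t}D_n-D_n)(x_n).
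\]
By \eqref{eq:xi}, $\gamma\xi_nP^{\pi_t}\le\xi_n$. Jensen's inequality then gives $\|\gamma P^{\pi_t}D_n\|_{\xi_n}\le\sqrt\gamma\|D_n\|_{\xi_n}$. Since $|\ell_n-D_n(x_n)|\le b$ by \eqref{eq:criticlin},
\begin{equation}\label{eq:monotone}
\bE_n[-\delta_n^C\ell_n]\ge(1-\sqrt\gamma)\|D_n\|_{\xi_n}^2-2b\|D_n\|_{\xi_n}.
\end{equation}
We also have $\bE_n\ell_n^2\le2\|D_n\|_{\xi_n}^2+2b^2$, and $\alpha=4/(1-\gamma)$ satisfies $\alpha(1-\sqrt\gamma)\ge2$. Hence
\[
\bE_n[-2\alpha\delta_n^C\ell_n-\ell_n^2]\ge2\|D_n\|_{\xi_n}^2-4\alpha b\|D_n\|_{\xi_n}-2b^2\ge\|D_n\|_{\xi_n}^2-(4\alpha^2+2)b^2.
\]
Since $|\delta_n^C|\le B$, averaging over $n$ and applying Lemmas \ref{lem:ons} and \ref{lem:dim} proves the theorem.
\end{proof}

\begin{proposition}[Error under the next policy]\label{prop:next}
Algorithm \ref{alg:nac} satisfies $\bE\cE_t\le\cE$ for all $t$, with $\cE$ as in \eqref{eq:E}.
\end{proposition}

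\begin{proof}
Now let $\ell_n=\phi_{\theta(t)}(x_n)^\top(u^n-u^*)$ and $p_n=\widehat Q(x_n;W^n)-\phi_{\theta(t)}(x_n)^\top u^*$. Then $\delta_n^A=p_n-\ell_n$, $|\delta_n^A|\le2R\le B$, and
\[
-2\delta_n^A\ell_n-\ell_n^2=\ell_n^2-2p_n\ell_n\ge\tfrac12\ell_n^2-2p_n^2.
\]
By \eqref{eq:actorlin}, $|p_n|\le|D_n(x_n)|+2R\zeta$ and $|e_{t,u^n}(x_n)|\le|\ell_n|+6R\zeta$. Lemmas \ref{lem:ons} and \ref{lem:dim} and Theorem \ref{thm:critic} therefore give
\[
\frac1N\sum_{n=1}^N\bE\|e_{t,u^n}\|_{\xi_n}^2\le\frac{CB^2}{(1-\gamma)^2}(\varepsilon_N+\zeta^2+\zeta'^2).
\]
When $n^*=n$, we have both $e_t=e_{t,u^n}$ and $\pi_{t+1}=\pi_n^+$. Using $|e|_s^2\le\sum_ae(s,a)^2$ and \eqref{eq:xi},
\[
\bE\cE_t=\frac1N\sum_{n=1}^N\bE\Big[\bE_{s\sim d_\mu^{\pi_n^+}}|e_{t,u^n}|_s^2\Big]\le\frac{|\cA|}{1-\gamma}\cdot\frac1N\sum_{n=1}^N\bE\|e_{t,u^n}\|_{\xi_n}^2.\qedhere
\]
\end{proof}

\subsection{Convergence of Entropy-Regularized Natural Actor-Critic}

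\begin{proof}[Proof of Theorem \ref{thm:main} and Corollaries \ref{cor:reg} and \ref{cor:unreg}]
The theorem follows from Lemma \ref{lem:drift} and Proposition \ref{prop:next}.

For $\eta=1/\lambda$, we have $\tau\le4M$, and the first term of \eqref{eq:main} is at most $Be^{-T/\tau}$. The second term is at most $(1-\gamma)\epsilon/2$ once $\varepsilon_N$, $\zeta^2$ and $\zeta'^2$ are below a small absolute multiple of $1/X$. Solving for $T,N,m,m'$ gives Corollary \ref{cor:reg}.

For Corollary \ref{cor:unreg}, every policy satisfies $0\le V_\lambda^\pi-V_0^\pi\le\lambda\log|\cA|/(1-\gamma)=\epsilon/2$. Apply Corollary \ref{cor:reg} with accuracy $\epsilon/2$, for which $X=O(\epsilon^{-2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:orig}]
Draw the $T$ critic initializations in advance, and use $\delta/T$ in place of $\delta$ for each. A union bound gives an event of probability at least $1-2\delta$ on which every network satisfies \eqref{eq:vc} and Proposition \ref{prop:approx}. We work on this event. Let $S=N^{-1/2}+\zeta^2+\zeta'^2$. By \eqref{eq:basic}, $\pi_t\ge\pi_{min}:=e^{-2R/\lambda}/|\cA|$, so all residuals and features are $O(1)$.

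Both stages take steps $y^{n+1}=\mathrm{Proj}_{\mathcal C}(y^n+N^{-1/2}\delta_nz_n)$ in a set of diameter $2R$. Expanding $\|y^{n+1}-y^*\|^2$ and summing gives
\begin{equation}\label{eq:sgd}
\frac1N\sum_{n=1}^N(-\delta_n\ell_n)\le O(N^{-1/2}),\qquad \ell_n=z_n^\top(y^n-y^*).
\end{equation}

For the critic, choose $W^*$ to approximate $q_\lambda^{\pi_t}$. Since $\gamma\xi P^{\pi_t}\le\xi$, inequality \eqref{eq:monotone} holds with $\xi_n=\xi$ and $D_n=\widehat Q(\cdot;W^n)-q_\lambda^{\pi_t}$. With \eqref{eq:sgd} and Young's inequality, it gives $N^{-1}\sum_n\bE\|D_n\|_\xi^2=O(S)$. By Lemma \ref{lem:lin}, $\bar q$ is within $2R\zeta'$ of $N^{-1}\sum_n\widehat Q(\cdot;W^n)$. Hence $\bE\|\bar Q-Q_\lambda^{\pi_t}\|_\xi^2=O(S)$.

For the actor, $z_n=(\Pi\phi_{\theta(t)})(x_n)$ and $\delta_n=p(x_n)-\ell_n$, where $p=\Pi(\bar Q-\phi_{\theta(t)}^\top u^*)$. The operator $\Pi$ is an orthogonal projection in $L^2(\xi)$, so $\bE\|p\|_\xi^2=O(S)$ by \eqref{eq:actorlin}. Moreover, $-\delta_n\ell_n\ge(\ell_n^2-p(x_n)^2)/2$. Thus \eqref{eq:sgd}, convexity and \eqref{eq:actorlin} give $\bE\|\Pi e_t\|_\xi^2=O(S)$. Since $|e_t|_s^2\le\pi_{min}^{-1}\sum_a\pi_t(a|s)(\Pi e_t)(s,a)^2$, we obtain
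\[
\bE\big[\bE_{s\sim d_\mu^{\pi_t}}|e_t|_s^2\big]=O(S).
\]

It remains to pass from $\pi_t$ to $\pi_{t+1}$. For an integer $H\ge1$, take $\eta=\min\{1/\lambda,1/(4RH)\}$. By \eqref{eq:basic}, on trajectories of length at most $H$, the likelihood ratio of $\pi_{t+1}$ to $\pi_t$ is at most $\exp(4\eta RH)\le3$. Times $k\ge H$ have total weight $\gamma^H$ in $d_\mu^{\pi_{t+1}}$. Hence
\[
\cE_t\le3\,\bE_{s\sim d_\mu^{\pi_t}}|e_t|_s^2+16R^2\gamma^H.
\]
Lemma \ref{lem:drift} in case (i) applies with $\tau=O(H)$. It bounds the expected gap by $O\big(H(e^{-T/\tau}+S+\gamma^H)\big)$. Take $H$ to be a large multiple of $\log(1/\epsilon)$, take $T$ to be a large multiple of $\tau\log(H/\epsilon)$, and choose $N,m,m'$ so that $S$ is below a small multiple of $\epsilon/H$.
\end{proof}

\section{Conclusion}

When the soft Q-functions have bounded transportation mappings, the minimax sample complexity of the regularized problem is $\epsilon^{-2+1/d}$ up to logarithms, and a neural NAC method attains it. Under a bounded mismatch ratio, the same method attains the optimal rate $\epsilon^{-4+2/d}$ for the unregularized problem.

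We have not shown that the widths, or the dependence on $1-\gamma$ and the mismatch ratio, are optimal. It also remains open whether a first-order inner loop can gain the factor $\epsilon^{1/d}$, and how far explicit exploration can reduce the exponential constant in case (i).

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We embed many two-armed bandits in one MDP and apply Assouad's method. The main task is to verify realizability. The auxiliary notation in this appendix is local, and $C_d$ denotes constants that depend only on $d$.

\textbf{1. States and actions.} Let $D=d-1$, $L=\lceil n^{1/(2d-1)}\rceil\ge2$, $\cJ=\{2L+1,\dots,3L\}^D$ and $\varsigma=1/(16\sqrt D)$. The actions are $\frac14$ and $\frac12$. The states are
\[
s_j=\varsigma j/L\quad(j\in\cJ),\qquad s_+=\varsigma(7,\dots,7),\qquad s_-=\varsigma(8,\dots,8).
\]
All pairs $(s,a)$ lie in the unit ball of $\bR^d$. Put $y(s,a)=s/(2\varsigma a)\in[0,16]^D$. Then $Ly(s,a)\in\mathbb Z^D$. This point equals $j$ at $(s_j,\frac12)$, and it lies outside $\cJ$ at all pairs not of this form. The first coordinate of $y$ divides $\cS\times\cA$ into six \emph{blocks}, on which it lies in $(2,3]$, $(4,6]$, $\{7\}$, $\{8\}$, $\{14\}$ and $\{16\}$. The action is constant on each block.

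\textbf{2. Realizable functions.} Suppose that $|\psi|\le K$ and that $\psi$ is supported in a compact subset of $\bR^D\times\bR$ depending only on $d$. Then
\begin{equation}\label{eq:rep}
(s,a)\mapsto a\int\psi(\omega,b)\,\bI\{\omega^\top y(s,a)+b\ge0\}\,d\omega\,db\quad\text{belongs to }\cF_{C_dK}.
\end{equation}
To see this, set $w=(\omega/(2\varsigma),b)$, so that $w^\top(s,a)=a(\omega^\top y+b)$. Take $v(w)$ to be the last coordinate vector multiplied by $(2\varsigma)^D\psi(\omega,b)$ and divided by the Gaussian density at $w$. That density is bounded below on the support. We draw two consequences.

First, a function that is constant on each block and bounded by $K$ belongs to $\cF_{C_dK}$. After division by $a$, it is a combination of the six indicators $\bI\{y_1\ge t\}$, $t\in\{1,3.5,6.5,7.5,11,15\}$, with coefficients at most $8K$ in absolute value. On $\cS\times\cA$, each indicator equals $\bI\{\omega^\top y+b\ge0\}$ for all $(\omega,b)$ in a ball of radius $1/C_d$ about $((1,0,\dots,0),-t)$. Average over that ball and apply \eqref{eq:rep}.

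Second, let $\Omega=[\frac12,9]^D$ and $Z=144D$. If $F$ is smooth and $|F|,|\partial_zF|\le K$ on $\Omega\times[0,Z]$, then
\begin{equation}\label{eq:ridge}
(s,a)\mapsto a\int_\Omega F(\omega,\omega^\top y(s,a))\,d\omega\quad\text{belongs to }\cF_{C_dK}.
\end{equation}
This follows from \eqref{eq:rep}, because for $z\in[0,Z]$,
\[
F(\omega,z)=\int_0^1F(\omega,0)\bI\{z+b\ge0\}\,db+\int_{-Z}^0\partial_zF(\omega,-b)\bI\{z+b\ge0\}\,db.
\]

\textbf{3. Interpolating signs.} For $\sigma\in\{\pm1\}^\cJ$, let $g_\sigma(s_j,\frac12)=\sigma_j$, and let $g_\sigma=0$ at all other pairs.

\begin{lemma}\label{lem:signs}
For at least $7/8$ of all $\sigma$, we have $g_\sigma\in\cF_K$ with $K=C_dL^{d/2}\sqrt{\log(eL)}$.
\end{lemma}

\begin{proof}
Fix a smooth probability density $\chi$ supported in $[1,2]$. Let $p$ be the $D$-fold product of the convolution of $\chi$ with the uniform density on $[0,2\pi]$. Then $p$ is smooth and supported in $[1,9]^D$. The function $\varphi(y)=\int p(\xi)\cos(\xi^\top y)\,d\xi$ equals one at the origin. It vanishes on the rest of $\mathbb Z^D$, because the characteristic function of the uniform factor does.

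Substitute $\xi=t\omega$ and average over $t\sim\chi$. This gives
\[
\varphi(y)=\int_\Omega\Phi(\omega,\omega^\top y)\,d\omega,\qquad \Phi(\omega,z)=\int\chi(t)\,t^Dp(t\omega)\cos(tz)\,dt.
\]
All derivatives of $\Phi$ of order at most two are bounded by $C_d$. One integration by parts in $t$ gives $|\Phi|+|\partial_z\Phi|\le C_d/(1+|z|)$. By Step 1,
\[
g_\sigma(s,a)=2a\sum_{j\in\cJ}\sigma_j\varphi(Ly-j)=2a\int_\Omega F_\sigma(\omega,\omega^\top y)\,d\omega,\qquad
F_\sigma(\omega,z)=\sum_{j\in\cJ}\sigma_j\Phi(\omega,Lz-\omega^\top j),
\]
where $y=y(s,a)$. Since $\omega_1\ge\frac12$, summing first over $j_1$ shows that
\[
\sum_{j\in\cJ}(1+|Lz-\omega^\top j|)^{-2}\le C_dL^{D-1}.
\]
For uniform $\sigma$ and fixed $(\omega,z)$, both $F_\sigma$ and $\partial_zF_\sigma$ are therefore Rademacher sums whose squared coefficients add up to at most $C_dL^{D+1}=C_dL^d$. Both functions are $C_dL^{D+2}$-Lipschitz on $\Omega\times[0,Z]$. This set has a net of mesh $L^{-D-2}$ with at most $C_dL^{d(D+2)}$ points. Hoeffding's inequality and a union bound over the net show that, with probability at least $7/8$, both functions are bounded by $C_dL^{d/2}\sqrt{\log(eL)}$ on the whole set. Now apply \eqref{eq:ridge}.
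\end{proof}

Call such $\sigma$ \emph{good}.

\textbf{4. The MDPs.} Let $\upsilon=\frac1{16}L^{-d/2}(\log(eL))^{-1/2}$. The states $s_\pm$ are absorbing. The reward is one at $s_+$ and zero elsewhere. From $(s_j,a)$, the next state is $s_+$ with probability $\frac12+\upsilon g_\sigma(s_j,a)$, and $s_-$ otherwise. The distribution $\mu$ gives mass $\frac14$ to each of $s_\pm$ and spreads the rest uniformly over the $s_j$. No transition enters any $s_j$, so $d_\mu^\pi\le4\mu$ for every $\pi$.

For any $\pi$ and $\lambda'\in[0,1]$, the values $V_\pm=V_{\lambda'}^\pi(s_\pm)$ lie in $[0,2/(1-\gamma)]$. The function $Q_{\lambda'}^\pi-\gamma\upsilon(V_+-V_-)g_\sigma$ is constant on each block and bounded by $2/(1-\gamma)$. By Step 2 and Lemma \ref{lem:signs}, for every good $\sigma$ we have $Q_{\lambda'}^\pi\in\cF_\bnu$ with $\bnu=C_d/(1-\gamma)$.

\textbf{5. The cost of a wrong sign.} Let $Q^*$ and $V^*$ be the optimal values for the parameter $\lambda$. Since $V^*(s_+)-V^*(s_-)=1/(1-\gamma)$,
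\[
Q^*(s_j,\tfrac12)-Q^*(s_j,\tfrac14)=\sigma_j\Gamma,\qquad \Gamma=\frac{\gamma\upsilon}{1-\gamma}.
\]
Set $\hat\sigma_j=1$ if $\hat\pi(\frac12|s_j)\ge\frac12$, and $\hat\sigma_j=-1$ otherwise. Let $q_j$ be the mean of the two values $Q^*(s_j,\cdot)$. If $\hat\sigma_j\ne\sigma_j$, then $\hat\pi$ gives the better action probability at most $\frac12$. As $Q_\lambda^{\hat\pi}\le Q^*$, this implies $V_\lambda^{\hat\pi}(s_j)\le q_j+\lambda\log2$. For $\lambda>0$, $V^*(s_j)=q_j+\lambda\log(2\cosh(\Gamma/(2\lambda)))$. The loss at $s_j$ is thus at least
\[
\lambda\log\cosh\frac\Gamma{2\lambda}\ge\ell:=\frac1{12}\min\Big\{\frac{\Gamma^2}\lambda,\Gamma\Big\},
\]
where we used $\log\cosh z\ge\frac13\min\{z^2,z\}$ for $z\ge0$. For $\lambda=0$, the loss is at least $\Gamma/2\ge\ell$. If $U$ is the fraction of indices with $\hat\sigma_j\ne\sigma_j$, then $V^*(\mu)-V_\lambda^{\hat\pi}(\mu)\ge\ell U/2$.

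\textbf{6. Testing the signs.} Let $\bP_\sigma$ be the law of the algorithm's observations and output. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped, and let $N_j$ count the queries at $(s_j,\frac12)$. The chain rule gives
\[
\KL(\bP_\sigma\|\bP_{\sigma^j})=\bE_\sigma[N_j]\cdot2\upsilon\log\frac{1+2\upsilon}{1-2\upsilon}\le16\upsilon^2\,\bE_\sigma N_j.
\]
The average of this quantity over all $\sigma$ and $j$ is at most $16\upsilon^2n/L^D\le1/16$. By Pinsker's and Jensen's inequalities, the average total variation distance between $\bP_\sigma$ and $\bP_{\sigma^j}$ is at most $1/4$. Pairing $\sigma$ with $\sigma^j$ shows that the average of $\bE_\sigma U$ over all $\sigma$ is at least $\frac12(1-\frac14)=\frac38$.

The signs that are not good contribute at most $1/8$ to this average. Hence some good $\sigma$ has $\bE_\sigma U\ge1/4$, and the expected gap on that MDP is at least $\ell/8$. Since $\upsilon^2\ge\underline\varepsilon_n/C_d$, the theorem follows. \qed

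\end{document}
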